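# Signal Region Detection Off the Kronecker Grid: A Polynomial-Time Threshold and a Matching Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper aims to determine what the block grid contributes to signal region detection in image regression. The Sparse Kronecker Product Decomposition (SKPD) places copies of an unknown filter on a grid. We let the copies fall anywhere, as in a linear convolutional layer with stride one. We consider $n\ge d$ white Gaussian images with $P\le d^{O(1)}$ pixels, a broadband filter with $d$ pixels, about $s$ sparse random locations with amplitudes $\pm1$, and overall signal-to-noise ratio at most one. The critical signal strength per copy is
$$\lambda_*=\max\{1,\ \sqrt d\,\min(1,P/s^2)^{1/r}\},$$
where $r=4$ for balanced signs and $r=3$ otherwise. A polylogarithmic factor above $\lambda_*$, a polynomial-time algorithm detects the region at the resolution of the filter. A factor $d^{\varepsilon}$ below it, for an explicit distribution of broadband filters, polynomials of degree $d^{\delta(\varepsilon)}$ in the outcomes do essentially no better than a constant guess. For example, suppose $s=d$ copies fill a small constant fraction of the image at signal-to-noise ratio one. About $d$ samples suffice for a singular value decomposition on the grid, and for exhaustive search off it. Our algorithm and our barrier both lie at about $d^{3/2}$.

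## 1 Introduction

This paper aims to answer a basic question in image regression: how hard is it to find the signal region when neither the pattern nor its alignment is known?

Wu and Feng (2023) model the coefficient image as $A\otimes B$, with a sparse location indicator $A$ and a small dictionary $B$. They observe that this is a convolutional layer whose stride equals the filter size. They attribute its ability to detect regions to the absence of overlap, and they regard a stride-one network as unsuitable for the task, but they prove no result of this kind. The issue matters because a lesion has no reason to respect a grid. Nor does a parameter count explain it, since freeing a location from the grid adds only $\log d$ to its description length.

The off-grid problem is known in cryo-electron microscopy as multi-target detection (Bendory et al., 2019). Its sample complexity has been studied for a fixed template as the noise grows (Balanov et al., 2025; Abraham et al., 2025). Waknin and Shkolnisky (2026) treat detection with known templates, and Kuo et al. (2020) give an efficient method for noiseless short-and-sparse deconvolution.

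The closest high-dimensional results concern multi-reference alignment, where every observation is one cyclically shifted copy. Perry et al. (2019) recover the template by decomposing its third moment, and Dou et al. (2024) find minimax rates with their dependence on dimension. Romanov et al. (2021) show by exhaustive search that unknown shifts are statistically harmless once the signal per copy exceeds a multiple of $\log d$. We know of no earlier result that locates the computational threshold for a growing unknown template.

We give an algorithm and a matching low-degree barrier for the off-grid regression model. Suppose the copies fill a small constant fraction of the image, $s\ge\sqrt d$, and the signal-to-noise ratio is one. Under the conditions of Section 3, the following sample sizes suffice up to logarithms.

| | On the grid (SKPD) | Off the grid |
|---|---|---|
| Unlimited computation | $s+d$ | $s+d$ |
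| Polynomial time | $s+d$ | $s+s\sqrt d\,\min(1,d/s)^{1/r}$ |

Low-degree polynomials cannot improve the last entry by a power of $d$. In this sense the benefit of the grid is computational.

The algorithm builds on the rearrangement of a squared third-order tensor (Hopkins et al., 2015) and on rounding a spectrally constrained relaxation by Gaussian contraction (Ma et al., 2016; Schramm and Steurer, 2017). We add shift invariance, and compare the optimum with a phase-only version of the filter. The lower bound starts from the cumulant inequality of Schramm and Wein (2022), with conditioning on latent variables as in Even et al. (2025). Its main new step identifies the surviving terms with approximate nowhere-zero flows on connected graphs.

Section 2 introduces the model and the algorithm. Section 3 states the theoretical results. All proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $R_t$ for translation by $t$. Distances between pixels are in the sup norm. The Fourier series of $f$ is $\mathcal Ff(\omega)=\sum_x f(x)e^{-2\pi i\omega\cdot x}$, and $L=\log d$. Constants $c$ may change between occurrences. "With high probability" means with probability tending to one. Running time counts arithmetic operations.

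## 2 The stride-one SKPD

### 2.1 The model and its connection to CNN

Fix the order $\nu\ge1$ of the image, so that $\nu=2$ gives matrices and $\nu=3$ gives tensors. Images are indexed by $\mathbb T=\mathbb Z_N^\nu$ and filters by $\mathbb B=\{0,\dots,m-1\}^\nu$, where $m$ divides $N$. Put $P=N^\nu$, $d=m^\nu$ and $p=P/d$. We observe
$$y_i=\langle X_i,C\rangle+\sigma\epsilon_i,\qquad C=A*B=\sum_{t\in\mathbb T}A(t)R_tB,\qquad i=1,\dots,n. \tag{1}$$
The pixels of the $X_i$ and the $\epsilon_i$ are independent standard Gaussians. The filter is $B=\beta b$, where $b$ is an unknown unit vector supported on $\mathbb B$.

The $A(t)\in\{0,\pm1\}$ are i.i.d. and independent of everything else, with
$$\mathbb P\{A(t)\ne0\}=\rho=s/P,\qquad \mathbb E[A(t)\mid A(t)\neq0]=\zeta .$$
Set $r=3$ if $\zeta\ne0$ and $r=4$ if $\zeta=0$. The signal strength per copy is
$$\lambda=n\beta^2/\sigma^2 .$$

Model (1) is a convolutional neural network (CNN) with one filter, stride one, identity activation and a sparse output layer. In the *on-grid model*, $A$ vanishes outside $m\mathbb Z^\nu$ and each grid point is active with probability $s/p$. Then $C$ is a Kronecker product, and we recover the one-term SKPD.

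Let $S$ be the support of $A$. A point of $S$ is *isolated* if every other point of $S$ is at distance at least $m$. We say that $\widehat S\subseteq\mathbb T$ **detects the region** if it contains every isolated point of $S$ and each of its points is at distance less than $m$ from $S$. The expected number of non-isolated points is at most $2^\nu s^2/p$.

### 2.2 A semidefinite algorithm

The algorithm builds a list of candidate filters and then scans the image with them.

Let $M=\sum_i y_iX_i/\|y\|$. Append six images of fresh standard Gaussian noise, and mix the seven images by an orthogonal matrix whose first column has all entries $1/\sqrt7$. This gives $M^1,\dots,M^7$.

For a large integer constant $C_0$, put $\ell=C_0m$ and cut out $\lfloor N/\ell\rfloor^\nu$ disjoint cubic patches of side $\ell$. Identify each patch with $G=\mathbb Z_\ell^\nu$, and let $q=|G|$. Write $M^i_j$ for patch $j$ of $M^i$. Translations within a patch are cyclic.

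Let $\mathcal K$ be the set of symmetric four-linear forms $\mathcal T$ on $\mathbb R^G$ that are invariant under simultaneous translation of their arguments and satisfy
$$0\preceq\mathcal T\preceq I\ \text{ as a } q^2\times q^2\text{ matrix},\qquad \sum_{a\in G}\mathcal T(\cdot,\cdot,e_a,e_a)=I .$$
Define the linear objectives
$$F_4(\mathcal T)=\sum_j\mathcal T(M_j^1,M_j^2,M_j^3,M_j^4),$$
$$F_3(\mathcal T)=\sum_{j,j'}\sum_{\tau\in G}\langle M_j^3,R_\tau M_{j'}^6\rangle\,\mathcal T(M_j^1,M_j^2,R_\tau M_{j'}^4,R_\tau M_{j'}^5).$$

**Algorithm 1.**

1. Find $\widehat{\mathcal T}\in\mathcal K$ maximizing $F_r$ to additive accuracy one.
2. Draw $d^{C_1}$ standard Gaussian $q\times q$ matrices $\Xi$, where $C_1$ is a large constant. For each, compute an orthonormal eigenbasis of $\widehat{\mathcal T}[\Xi]=\sum_{a,a'}\Xi_{aa'}\widehat{\mathcal T}(e_a,e_{a'},\cdot,\cdot)$.
3. Let $\mathcal L$ contain the restrictions to $\mathbb B$ of all translates of these eigenvectors. Add all $P$ windows of $M^1$ of shape $\mathbb B$, moved to $\mathbb B$ and normalized.
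4. Return $\widehat S=\{t:\max_{f\in\mathcal L}|\langle R_tf,M^7\rangle|>L\}$.

To estimate $C$, form one candidate $A'$ for each $f\in\mathcal L$, threshold $\theta$ and offset $\tau\in(-m,m)^\nu$, as follows.

- Mark the positions with $|\langle R_tf,M^7\rangle|>\theta$. Only $P+1$ thresholds per filter need be tried.
- Keep a marked $t$ if no marked $t'$ has $t'-t\in[-2m,2m]^\nu$ lexicographically negative.
- For kept $t$, set $A'(t-\tau)=\operatorname{sgn}\langle R_tf,M^7\rangle$. Set $A'=0$ elsewhere.

Let $\widehat\Theta$ be the least squares fit of $A'*B'$ to $M^1$, over all $B'\in\mathbb R^{\mathbb B}$ and all candidates with at most $2s$ nonzero entries. Return $\widehat C=\sqrt7\,\|y\|\widehat\Theta/n$.

## 3 Theoretical Results

Throughout, $\nu$, $\zeta$ and a constant $K\ge1$ are fixed, and
$$\lambda_*=\max\big\{1,\ \sqrt d\,\min(1,P/s^2)^{1/r}\big\}.$$

**Condition 1 (Regime).** We have $d\to\infty$, $s\to\infty$, $P\le d^K$, $n\ge d$, $s\beta^2\le\sigma^2$ and $s\le c_0p$. Here $c_0=c_0(\nu,\zeta,K)>0$ is sufficiently small.

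**Condition 2 (Broadband filter).** The autocorrelation $\Gamma(t)=\langle b,R_tb\rangle$ and the spectrum satisfy
$$\sum_t\Gamma(t)^2\le K,\qquad \sum_t\Gamma(t)^3\ge1/K,\qquad \sup|\mathcal Fb|\le KL .$$

Condition 2 asks that the energy of the filter be spread over a constant fraction of frequencies. Its middle inequality is needed only when $r=3$. A uniformly random unit filter satisfies it with probability $1-O(1/K)-o(1)$.

### 3.1 Region detection and estimation consistency

**Theorem 1 (Polynomial time).** *Suppose model (1) and Conditions 1 and 2 hold. There are constants $C_0,C_1,c_1$ such that, if $\lambda\ge L^{c_1}\lambda_*$, Algorithm 1 runs in polynomial time and detects the region with high probability. If also $s=o(p)$ and $\lambda\ge L^{c_1}d/s$, then $\|\widehat C-C\|/\|C\|\to0$ in probability.*

### 3.2 The low-degree barrier

Let $x_t=\mathbf 1\{t\in S\}$. Given the images, let $\widehat x_t^{\le D}$ be the best mean square predictor of $x_t$ among polynomials of degree at most $D$ in $y_1,\dots,y_n$. The coefficients may depend on the images in any way.

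**Theorem 2 (Low-degree barrier).** *Suppose model (1) and Condition 1 hold, with $K$ at least a constant depending on $\nu$. For every $\varepsilon\in(0,1)$ there are $\delta>0$ and a distribution of filters $b$, all satisfying Condition 2 for large $d$, with the following property. If $\lambda\le d^{-\varepsilon}\lambda_*$ and $D\le d^\delta$, then for large $d$ and every $t$,*
$$\mathbb E\big(\widehat x_t^{\le D}-\rho\big)^2\le d^{-\varepsilon/2}\rho^2 .$$

**Remark 1.** The bound is on the scale $\rho^2$, so it also excludes coarse localization. By the triangle inequality, the best degree-$D$ predictor of $|S\cap W|$ is within $d^{-\varepsilon/4}\rho|W|$ of its prior mean $\rho|W|$ in root mean square, for every fixed $W\subseteq\mathbb T$. In contrast, a set that detects the region contains most of $S$ and occupies a fraction $O(s/p)$ of the image.

**Remark 2.** Theorem 2 is unconditional, but it concerns a class of estimators and a particular filter distribution. It is the standard form of evidence for computational hardness, and is not a proof against all polynomial-time algorithms. The exponent of the running time in Theorem 1 depends on $K$ and is large.

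**Remark 3.** The detection statement and the barrier also hold when one observes the single image $\sqrt\lambda\,A*b+Z$ with white noise $Z$. This is multi-target detection. The proof of Theorem 1 is carried out in that model, and the proof of Theorem 2 then needs only its terms with $j=0$.

### 3.3 What the grid contributes

**Theorem 3 (Benchmarks).** *Suppose Condition 1 holds, and let $c_1$ be a large constant.*

*(a) In model (1) under Condition 2, exhaustive search detects the region with high probability if $\lambda\ge L^{c_1}(1+d/s)$.*

*(b) In the on-grid model with any filter, one singular value decomposition followed by thresholding recovers $S$ exactly with high probability if $\lambda\ge L^{c_1}\{1+(d+\sqrt P)/s\}$.*

Taking $s\asymp p$ and $s\beta^2=\sigma^2$ gives $n=s\lambda$, and hence the table in Section 1. If $s=d^a$, the off-grid threshold exceeds $s+d$ by a power of $d$ exactly when
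$$1/2<a<1+r/2 .$$
The largest ratio is $\sqrt d$, attained at $s=d$.

For $s\le\sqrt P$ the threshold is $\lambda_*=\sqrt d$, which is also what a test of the energy in a single window requires. Thus off the grid, repeated copies give low-degree methods no polynomial gain until their number exceeds the square root of the number of pixels.

## Appendix A: Proofs

We prove Theorems 1 to 3, followed by the four lemmas they use.

### Proof of Theorem 1

**Step 1: typical locations.** Since $\rho\le1/d$,
$$\mathbb E\sum_{t\ne t'}|A(t)A(t')\Gamma(t-t')|\le s\rho\,(2^\nu dK)^{1/2}=o(s). \tag{2}$$
So with high probability this sum is $o(s)$, $|S|=(1+o(1))s$, and $v:=\sigma^2+\|C\|^2\le3\sigma^2$.

Let $n_j$ count the $t\in S$ for which $t+\mathbb B$ meets patch $j$. Call the patch *clean* if $n_j=1$ and that copy lies inside it. Such a copy is isolated. The variable $n_j$ is binomial with parameters $(\ell+m-1)^\nu$ and $\rho$. Hence
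$$\mathbb P(\text{clean})=\rho q\{1-O(C_0^{-1}+\rho q)\},\qquad \mathbb E[n_j^4;\text{ not clean}]=\rho q\,O(C_0^{-1}+\rho q).$$
Each patch is independent of all but boundedly many others, so the corresponding sums have variance $O(s)$.

Let $s_r$ be the sum of $A(t)^r$ over the copies in clean patches. Given $\delta_0>0$, choose $C_0$ large and then $c_0$ small. With high probability,
$$s_4\ge s/2,\qquad |s_3|\ge|\zeta|s/2,\qquad \sum_{j\text{ not clean}}n_j^4\le\delta_0s,\qquad \max_jn_j\le L. \tag{3}$$
The first three bounds follow from Chebyshev's inequality and the last from a union bound.

**Step 2: reduction to white noise.** Given $(A,y)$, the image $M$ is Gaussian with mean $\|y\|C/v$ and covariance $I-CC^\top/v$. Its density is at most $\sqrt v/\sigma\le\sqrt3$ times the density with the same mean and covariance $I$. Also $\|y\|^2=(1+o(1))nv$ with high probability. It therefore suffices to fix a typical $A$ and work in the model
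$$M^i=\Theta+Z^i,\qquad \Theta=\mu\,A*b,\qquad \mu^2=\frac{\beta^2\|y\|^2}{7v^2}\ge\frac{\lambda}{42}, \tag{4}$$
with independent white noises $Z^1,\dots,Z^7$.

**Step 3: one good filter suffices.** Call $f\in\mathcal L$ *good* if $\Lambda:=\mu|\langle f,b\rangle|\ge L^5$ and at most $L^3$ shifts $\tau$ have $\mu|\langle R_\tau f,b\rangle|\ge\Lambda/4$.

The list has polynomial size, its members have norm at most one, and it is independent of $Z^7$. Thus with high probability $|\langle R_tf,Z^7\rangle|\le L$ for all $t$ and all $f\in\mathcal L$. No window that misses every copy then enters $\widehat S$. If some $f\in\mathcal L$ has $\mu|\langle f,b\rangle|>2L$, every isolated point enters $\widehat S$. So a good filter gives detection.

For estimation, let $f$ be good. By pigeonhole, some $\theta\in(\Lambda/4,\Lambda)$ is farther than $L$ from every value $\mu|\langle R_\tau f,b\rangle|$. Let $E\ni0$ be the set of shifts whose value exceeds $\theta$, and let $\tau_0$ be its lexicographically first element.

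Suppose $t\in S$ has no other point of $S$ within distance $4m$. The marked positions within distance $3m$ of $t$ are exactly $t+E$, and only $t+\tau_0$ is kept among them. The candidate $A'$ indexed by $(f,\theta,\tau_0)$ therefore agrees with $A$ at all such $t$, up to one global sign.

When $s=o(p)$, only $o(s)$ points of $S$ remain, with high probability. Kept positions are more than $2m$ apart, so each remaining point produces at most one of them. With (2), this gives $\|A'\|_0\le2s$ and $\|(A\mp A')*b\|^2=o(s)$. Lemma 2 yields
$$\|\widehat\Theta-\Theta\|\le o(\mu\sqrt s)+c\sqrt{d+sL}=o(\|\Theta\|).$$
Finally, $\sqrt7\|y\|\Theta/n=(1+o(1))C$.

It remains to find a good filter.

**Step 4: strong signals.** Suppose $\mu^2\ge L^6\sqrt d$. Let $W$ be the window of $M^1$ at a fixed isolated copy. With high probability, $\|W\|\le\mu+2\sqrt d$ and $\langle R_\tau W,b\rangle=\pm\mu\Gamma(\tau)+O(L)$ for every $\tau$. For $f=W/\|W\|$ this gives $\Lambda\ge\mu^2/(2\mu+4\sqrt d)\ge L^5$. A shift reaching $\Lambda/4$ must have $|\Gamma(\tau)|\ge1/8$, and there are at most $64K$ such shifts. So $f$ is good.

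From now on let $\mu^2<L^6\sqrt d$. For large $c_1$, the hypothesis on $\lambda$ then forces $P<s^2$. Hence $p>d$, and
$$s^2\mu^{2r}\ge (L^{c_1}/42)^r\,p\,d^{1+r/2}. \tag{5}$$

The patch $\Theta_j$ is $\mu$ times a signed sum of $n_j$ translated restrictions of $b$ to boxes. Restriction to a box multiplies the $L^4$ norm of the Fourier series by at most a constant depending on $\nu$ (M. Riesz's theorem). It multiplies the supremum by at most $cL^\nu$ (the Lebesgue constant). Since $\ell\ge2m$, the autocorrelation of each piece does not wrap around $G$. Writing $\widetilde f$ for the unitary Fourier transform on $G$, we obtain
$$\|\Theta_j\|\le\mu n_j,\qquad \sum_{\tau\in G}\langle\Theta_j,R_\tau\Theta_j\rangle^2\le c(\mu n_j)^4,\qquad \max_k|\widetilde\Theta_j(k)|\le \frac{L^c\mu}{\sqrt d}. \tag{6}$$
The constant in the middle bound does not depend on $C_0$.

**Step 5: noise in the objective.** A bar means that every $M^i$ is replaced by $\Theta$. Let $\chi_k$ be the normalized characters of $G$. By translation invariance, $\mathcal T\in\mathcal K$ vanishes on four characters unless their indices sum to zero. The matrices
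$$\mathcal T^h(k,l)=\mathcal T(\chi_k,\chi_{h-k},\chi_{-l},\chi_{l-h}),\qquad h\in G,$$
are positive semidefinite, and their traces sum to $q$. Expanding in characters and using the symmetry of $\mathcal T$ gives $F_r=\sum_{h,k,l}\mathcal T^h(k,l)Q^h(k,l)$, where
$$Q^h(k,l)=\sum_j\widetilde M_j^1(k)\widetilde M_j^2(h-k)\widetilde M_j^3(-l)\widetilde M_j^4(l-h)\qquad(r=4),$$
$$Q^h(k,l)=q\,U(k,-l)\,U'(h-k,l-h)\qquad(r=3).$$
Here $U(k,l)=\sum_j\widetilde M_j^1(k)\widetilde M_j^2(l)\widetilde M_j^3(-k-l)$, and $U'$ is formed likewise from $M^4,M^5,M^6$. Consequently
$$\sup_{\mathcal K}|F_r-\bar F_r|\le q\max_h\|Q^h-\bar Q^h\|_{op}.$$

For $r=4$, Lemma 1 and Markov's inequality bound this by $L^cd^{3/2}p^{1/2}$ with high probability. By (5) this is $o(s\mu^4)$ for large $c_1$.

For $r=3$, write $UU'-\bar U\bar U'=(U-\bar U)U'+\bar U(U'-\bar U')$. Only $O(s)$ patches carry signal, so (6) gives $\max|\bar U|\le L^cs\mu^3d^{-3/2}$. Lemma 1 gives $\max|U'-\bar U'|\le L^c\sqrt p$ with high probability. Apply Lemma 1 to both terms, conditioning on $U'$ in the first. With high probability,
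$$\sup_{\mathcal K}|F_3-\bar F_3|\le L^cd^2\sqrt{pd}\,\big(\sqrt p+s\mu^3d^{-3/2}\big)=o(s^2\mu^6),$$
again by (5).

**Step 6: the maximizer contains the filter.** We show that
$$\widehat{\mathcal T}(b,b,R_\tau b,R_\tau b)\ge\alpha:=K^{-24}/4\quad\text{for some }\tau. \tag{7}$$

Regard $b$ as a function on $G$, and put $g=\sqrt q\,|\widetilde b|$. Let $u$ be the real vector with $\widetilde u=q^{-1/2}\widetilde b/|\widetilde b|$, reading $0/0$ as one. Its translates form an orthonormal basis, so
$$\mathcal T_*=\sum_\tau(R_\tau u)^{\otimes4}\in\mathcal K.$$
Averaging over frequencies gives $\operatorname{avg}g^2=1$ and $\operatorname{avg}g^4\le K$. By Hölder's inequality, $\langle u,b\rangle=\operatorname{avg}g\ge K^{-1/2}$.

*Case $r=4$.* By (3), $|\bar F_4(\mathcal T)-s_4\mu^4\mathcal T(b,b,b,b)|\le\delta_0s\mu^4$ on $\mathcal K$. Moreover $\mathcal T_*(b,b,b,b)\ge K^{-2}$. For small $\delta_0$, Step 5 gives (7) with $\tau=0$.

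*Case $r=3$.* Put $\Phi(f)=\sum_\tau(R_\tau f)^{\otimes3}$, and define the seminorm $\|\Phi\|_{\mathcal T}^2=q^{-1}\langle\Phi,(I\otimes\mathcal T)\Phi\rangle$. Then $\bar F_3(\mathcal T)=\|\sum_j\Phi(\Theta_j)\|_{\mathcal T}^2$.

The numbers $w_\tau(f)=\mathcal T(f,R_\tau f,f,R_\tau f)$ are nonnegative. Translation invariance and $\mathcal T\preceq I$ give
$$\|\Phi(f)\|_{\mathcal T}^2=\sum_\tau\langle f,R_\tau f\rangle w_\tau(f),\qquad \sum_\tau w_\tau(f)\le\frac1q\Big\|\sum_\tau(R_\tau f)^{\otimes2}\Big\|^2=\sum_\tau\langle f,R_\tau f\rangle^2. \tag{8}$$
By (6), $\|\Phi(\Theta_j)\|_{\mathcal T}\le c\mu^3n_j^3$. Hence, uniformly on $\mathcal K$,
$$\big|\bar F_3(\mathcal T)^{1/2}-|s_3|\mu^3\|\Phi(b)\|_{\mathcal T}\big|\le c\delta_0s\mu^3. \tag{9}$$

Let $\varphi(k,l)=g(k)g(l)g(k+l)$. Then $\operatorname{avg}\varphi^2=\sum\Gamma^3\ge1/K$. Young's convolution inequality gives $\operatorname{avg}\varphi^{8/3}\le(\operatorname{avg}g^4)^2\le K^2$. Hölder's inequality then gives $\operatorname{avg}\varphi\ge K^{-11/2}$. Therefore
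$$\|\Phi(b)\|_{\mathcal T_*}=\|\Phi(b)(\cdot,u,u)\|\ge\sum_\tau\langle R_\tau b,u\rangle^3=\operatorname{avg}\varphi\ge K^{-11/2}.$$
For small $\delta_0$, (9) and Step 5 yield $\|\Phi(b)\|^2_{\widehat{\mathcal T}}\ge K^{-11}/2$. On the other hand, (8) and Cauchy–Schwarz give $\|\Phi(b)\|^4_{\widehat{\mathcal T}}\le K^2\max_\tau w_\tau(b)$. This proves (7).

**Step 7: rounding.** The matrix $Y=\widehat{\mathcal T}(b,b,\cdot,\cdot)$ is positive semidefinite with trace one. By (7), its quadratic form at some $R_\tau b$ is at least $\alpha$.

The matrix $\sum_{a,a'}\widehat{\mathcal T}(e_a,e_{a'},\cdot,\cdot)^2$ is a partial trace of $\widehat{\mathcal T}^2\preceq\widehat{\mathcal T}$, so it is at most $I$. A Gaussian series of symmetric $q\times q$ matrices whose squares sum to at most $I$ has expected norm at most $\sqrt{2\log2q}$ (Tropp, 2015, Theorem 4.1.1).

Write $\Xi=\xi\,bb^\top+\Xi^\perp$, with $\xi$ standard Gaussian and independent of $\Xi^\perp$. By Jensen's and Markov's inequalities, $\|\widehat{\mathcal T}[\Xi^\perp]\|_{op}\le2\sqrt{2\log2q}$ with probability at least $1/2$. Independently, $\xi\ge8\sqrt{2\log2q}/\alpha$ with probability at least $q^{-c/\alpha^2}$. For large $C_1$, with high probability some draw satisfies both. For that draw,
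$$\|\widehat{\mathcal T}[\Xi]/\xi-Y\|_{op}\le\alpha/4.$$

At most $4/\alpha$ eigenvalues of $\widehat{\mathcal T}[\Xi]/\xi$ exceed $\alpha/2$, and none exceeds two. Its quadratic form at $R_\tau b$ is at least $3\alpha/4$. Some eigenvector thus has squared inner product at least $\alpha^2/32$ with $R_\tau b$. So some $f\in\mathcal L$ has $|\langle f,b\rangle|\ge\alpha/6$.

Finally, $\sum_\tau\langle R_\tau f,b\rangle^2\le\sup|\mathcal Fb|^2\le K^2L^2$, and $\mu^2\ge L^{c_1}/42$. This $f$ is therefore good. ∎

### Proof of Theorem 2

Take $\sigma=1$, $t=0$, $x=x_0$ and $D=\lfloor d^\delta\rfloor$. Smaller degrees follow by projection. Let $\mathbf X$ be the $n\times P$ design matrix.

**Step 1: the filter distribution.** Let $\phi(\omega)$ be proportional to $\prod_i\exp\{-1/(1-4\omega_i^2)\}$ on $(-1/2,1/2)^\nu$ and zero elsewhere, with $\int\phi^2=1$. This standard Gevrey bump has a real inverse Fourier transform $\check\phi$, with $|\check\phi(w)|\le ce^{-c'\sqrt{|w|}}$.

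Let $H\asymp m^{1-\varepsilon/2}$ be an odd integer. Let $\Omega$ consist of the $k\in\mathbb Z_H^\nu$ at cyclic distance greater than $\sqrt H$ from zero. Then $|\Omega|=(1-o(1))H^\nu\asymp d^{1-\varepsilon/2}$. With $w_0$ a central pixel of $\mathbb B$, define on $\mathbb Z^\nu$
$$\psi_k(w)=H^{-\nu/2}\check\phi\Big(\frac{w-w_0}H\Big)e^{2\pi ik\cdot w/H},\qquad b^\circ=|\Omega|^{-1/2}\sum_{k\in\Omega}z_k\psi_k .$$
The $z_k$ are uniform on the unit circle and independent, subject to $z_{-k}=\bar z_k$.

By Poisson summation, $|\mathcal F\psi_k(\omega)|=H^{\nu/2}\phi(H\omega-k)$, with the argument taken modulo $H$. So the $\psi_k$ occupy disjoint frequency cells, and $b^\circ$ is a real unit vector. Let $b$ be its normalized restriction to $\mathbb B$. For some $\eta>0$ and all $z$,
$$\|b-b^\circ\|_{\ell^1}\le\exp(-d^{\eta}). \tag{10}$$

The function $|\mathcal Fb^\circ|$ is bounded and does not depend on $z$. Outside a set of measure $o(1)$, it equals $1+o(1)$ times the periodic extension of $\phi$ evaluated at $H\omega$. Hence
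$$\sum\Gamma^2=\int|\mathcal Fb|^4\qquad\text{and}\qquad\sum\Gamma^3=\iint|\mathcal Fb(\omega)\,\mathcal Fb(\omega')\,\mathcal Fb(\omega+\omega')|^2$$
tend to positive constants depending only on $\nu$. This verifies Condition 2.

We now periodize $\psi_k$ and $b^\circ$ onto $\mathbb T$. This samples their Fourier series, so the frequency cells remain disjoint. For large $d$,
$$\|\psi_k\|\le2,\qquad \sum_{t\in\mathbb T}|\langle\psi_k,R_t\psi_k\rangle|^2\le\sup|\mathcal F\psi_k|^2\,\|\psi_k\|^2\le c|\Omega|. \tag{11}$$

**Step 2: the case $\lambda_*=1$.** Reveal $b$ and all $A(t)$ with $t\ne0$. Let $\mathsf L$ be the likelihood ratio of $x=1$ against $x=0$. The posterior mean is $\rho\mathsf L/(1-\rho+\rho\mathsf L)$. Its variance is at most
$$\rho^2\,\mathbb E_0(\mathsf L-1)^2\le\rho^2\big\{\mathbb Ee^{\beta^2\|\mathbf Xb\|^2}-1\big\}=\rho^2\big\{(1-2\lambda/n)^{-n/2}-1\big\}=O(\lambda\rho^2).$$
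This bounds the variance of $\widehat x^{\le D}$ and proves the claim. Assume from now on that $\lambda_*>1$.

**Step 3: removing the design.** Let $\kappa_l$ be the symmetric order-$l$ tensor of joint cumulants of $x$ and $l$ pixels of $A*b$. Lemma 3, applied given $\mathbf X$, shows that
$$\mathbb E(\widehat x^{\le D}-\rho)^2\le\sum_{l=1}^D\frac{\beta^{2l}}{l!}\,\mathbb E\|\mathbf X^{\otimes l}\kappa_l\|^2.$$

Expand the expectation by Wick's formula. There are at most $2^ll!$ pairings. A pairing with $j$ pairs inside each copy of $\kappa_l$ leaves at most $l-j$ free sample indices. It contributes at most $n^{l-j}\|\operatorname{tr}^j\kappa_l\|^2$, where $\operatorname{tr}^j$ contracts $j$ fixed disjoint pairs of indices. Thus
$$\mathbb E(\widehat x^{\le D}-\rho)^2\le\sum_{l=1}^D(2\lambda)^l\max_{j\le l/2}n^{-j}\|\operatorname{tr}^j\kappa_l\|^2. \tag{12}$$

Cumulants are multilinear, and a cumulant of $l$ variables bounded by one is at most $l^{2l}$. By (10), replacing $b$ with $b^\circ$ changes each $\operatorname{tr}^j\kappa_l$ by at most $d^{cD}\exp(-d^\eta)$ in norm. Take $\delta<\eta/2$. Since $\lambda\le\sqrt d$ and $\rho\ge d^{-K}$, the replacement costs at most a factor two and an additive $\rho^2/d$ in (12). We use $b^\circ$ below.

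**Step 4: the surviving terms.** The law of total cumulance (Brillinger, 1969) writes a joint cumulant as a sum over partitions of its arguments. Each summand is the joint cumulant of the conditional cumulants of the parts. We condition on $z$.

Call the $l$ tensor indices *legs*. Let $V_0$ be the possibly empty set of legs in the part containing $x$, and let $V_1,\dots,V_u$ be the other parts. By independence of the $A(t)$, the conditional cumulants are
$$a'_{|V_0|}\,(b^\circ)^{\otimes V_0}\qquad\text{and}\qquad a_{|V_i|}\sum_t(R_tb^\circ)^{\otimes V_i}\quad(i\ge1).$$
Here $a_h$ is the $h$-th cumulant of $A(0)$, and $a_h'$ is the joint cumulant of $x$ with $h$ copies of $A(0)$. Both are at most $\rho(h+1)^{2h+2}$ in absolute value.

Expand $b^\circ$, so that each leg $e$ receives a label $k_e\in\Omega$. Put $z_V=\prod_{e\in V}z_{k_e}$. The term of a partition and a labeling is
$$|\Omega|^{-l/2}\,a'_{|V_0|}\prod_{i\ge1}a_{|V_i|}\cdot\operatorname{cum}(z_{V_0},\dots,z_{V_u})\cdot\Psi_0\otimes\dots\otimes\Psi_u, \tag{13}$$
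where $\Psi_0=\bigotimes_{e\in V_0}\psi_{k_e}$ and $\Psi_i=\sum_t\bigotimes_{e\in V_i}R_t\psi_{k_e}$. This term vanishes unless all of the following hold.

1. For $i\ge1$, the sum $\sum_{e\in V_i}k_e$ is within $|V_i|/2$ of zero in $\mathbb Z_H^\nu$. Indeed, summing over $t$ forces the frequencies in $\Psi_i$ to sum to zero.
2. Every label $k$ occurs as often as $-k$. This follows by rotating $z_k$.
3. The parts cannot be split into two nonempty groups that share no label up to sign. Such groups would be independent.
4. For $i\ge1$, the monomial $z_{V_i}$ is not constant, and $|V_i|\ge r$.

For property 4, a cumulant of order at least two with a constant argument vanishes. A part with one leg violates property 1. A part with two legs has $\Psi_i=0$ unless its labels are opposite, and then $z_{V_i}=1$. Finally, $a_3=0$ when $\zeta=0$. In particular, $u\le l/r$.

**Step 5: norms.** We first bound one term of (13) after applying $\operatorname{tr}^j$. A contraction vanishes unless its two labels are opposite.

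A contraction inside a part removes two legs and multiplies by $\|\psi_k\|^2\le4$. For $i\ge1$, such contractions cannot remove every leg of $V_i$, by property 4. If one leg remains, the tensor is zero because $\mathcal F\psi_k(0)=0$. If at least two remain, (11) bounds its squared norm by
$$c^{|V_i|}\,P\sum_t\prod_{e\text{ remaining}}|\langle\psi_{k_e},R_t\psi_{k_e}\rangle|\le c^{|V_i|}P|\Omega|.$$
For contractions between different parts, merge the parts one at a time. By Cauchy–Schwarz, the resulting norm is at most the product of the norms. One term therefore has squared norm at most
$$D^{cl}\,|\Omega|^{-l}\,\rho^{2u+2}\,(P|\Omega|)^u .$$

Now fix the partition. Terms with different labels on the uncontracted legs are orthogonal, because the frequency cells are disjoint. At most $|\Omega|^j$ nonzero terms share the same labels on those legs. By Lemma 4, there are at most $D^{cl}|\Omega|^{l/2-u}$ labelings in all. The squared norm of their sum is thus at most
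$$D^{cl}\,\rho^2\,|\Omega|^{j-l/2}\,(\rho^2P)^u .$$

There are at most $D^{cl}$ partitions. Also $\rho^2P=s^2/P$, $u\le l/r$ and $|\Omega|\le d\le n$. Substituting in (12),
$$\mathbb E(\widehat x^{\le D}-\rho)^2\le\frac{\rho^2}d+\rho^2\sum_{l=1}^D\left(\frac{D^c\,\lambda\,\max(1,s^2/P)^{1/r}}{\sqrt{|\Omega|}}\right)^{l}.$$
The ratio in parentheses is $O(D^cd^{-3\varepsilon/4})$. Choosing $\delta$ small completes the proof. ∎

### Proof of Theorem 3

The reduction (4) applies in both models, since $\|C\|^2=\beta^2|S|$ on the grid. By the first part of Step 3 in the proof of Theorem 1, it suffices to build from $M^1$ a polynomial-size list of unit filters, one of which has $|\langle f,b\rangle|\ge1/2$.

(a) Fit $M^1$ by least squares over all $A'*B'$ with $A'\in\{0,\pm1\}^{\mathbb T}$ and $\|A'\|_0\le2s$. Lemma 2 gives squared error at most $c(d+sL)$. By (3), there are at least $s/2$ isolated copies, and their windows are disjoint. On one of them the squared error is at most $c(d/s+L)\le\mu^2/4$. The normalized nonzero windows of the fit form the required list.

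(b) Arrange the blocks of $M^1$ as the rows of a $p\times d$ matrix $W=\mu ab^\top+Z$. With high probability $\|a\|^2\ge s/2$, and standard Gaussian matrix bounds give
$$\big\|W^\top W-pI-\mu^2\|a\|^2bb^\top\big\|_{op}\le c\big(\mu\|a\|\sqrt d+\sqrt{pd}+d\big)=o(\mu^2\|a\|^2).$$
The leading right singular vector $f$ therefore has $|\langle f,b\rangle|\to1$. Scanning only the grid positions returns exactly $S$. ∎

### Lemmas

**Lemma 1.** *In model (4), suppose $p\ge d$ and $\vartheta:=\max_{j,k}|\widetilde\Theta_j(k)|\le L^cd^{-1/4}$. For $h,k,l\in G$ let*
$$Y_j^h(k,l)=W^h(k,l)\prod_{i\in I}\widetilde M_j^i\big(\pi_i(h,k,l)\big),$$
*where $|I|\le4$ and the $W^h(k,l)$ are deterministic with modulus at most one. Suppose that, whenever $h$ and one of $k,l$ are fixed, two of the $\pi_i$ are bijections in the remaining variable and the others are constant. Put $\Delta^h=\sum_j(Y_j^h-\mathbb EY_j^h)$. Then*
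$$\mathbb E\max_h\|\Delta^h\|_{op}\le L^{c'}\sqrt{pd},\qquad \mathbb E\max_{h,k,l}|\Delta^h(k,l)|\le L^{c'}\sqrt p .$$

*Proof.* We use Theorem I of Tropp (2016). For independent centered complex square matrices $S_j$ of size $w\ge2$,
$$\mathbb E\Big\|\sum_jS_j\Big\|_{op}\le c\sqrt{V\log w}+c\log w\,\big(\mathbb E\max_j\|S_j\|_{op}^2\big)^{1/2},$$
where $V=\max\{\|\sum\mathbb ES_jS_j^*\|_{op},\|\sum\mathbb ES_j^*S_j\|_{op}\}$.

The $M^i$ are independent, and $\mathbb E\,\widetilde M_j^i(k)\overline{\widetilde M_j^i(k')}=\widetilde\Theta_j(k)\overline{\widetilde\Theta_j(k')}+\mathbf 1\{k=k'\}$. The second moment matrix of any row or column of $Y_j^h$ is therefore a rank-one matrix plus a diagonal matrix. Its norm is at most
$$(1+\vartheta^2)^2(q\vartheta^4+1+2\vartheta^2)\le L^{c'}.$$

Let $S_j$ be block diagonal with blocks $Y_j^h-\mathbb EY_j^h$. Then $V\le L^{c'}pq$. Gaussian maximal inequalities give $\mathbb E\max_j\|S_j\|_{op}^2\le L^{c'}q^2$. Since $q\asymp d\le p$, the first claim follows.

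For the second claim, place all the centered entries on the diagonal of $S_j$. Then $V\le cp$ and $\mathbb E\max_j\|S_j\|_{op}^2\le L^{c'}$. ∎

**Lemma 2.** *In model (4), the following holds with high probability for every family $\mathcal A$ of $\{0,\pm1\}$-valued images with at most $2s$ nonzero entries. If $\widehat\Theta$ is a least squares fit to $M^1$ in $\{A'*B':A'\in\mathcal A,\ B'\in\mathbb R^{\mathbb B}\}$, and $\Theta'$ is any element of this set, then*
$$\|\widehat\Theta-\Theta\|\le\|\Theta'-\Theta\|+c\sqrt{d+sL}.$$

*Proof.* There are at most $(2P+1)^{2s}$ choices of $A'$, each giving a subspace of dimension at most $d$. By a chi-square union bound, the projection of $Z^1$ onto the sum of any two of them has norm at most $\Delta=c\sqrt{d+sL}$. Optimality gives
$$\|\widehat\Theta-\Theta\|^2-\|\Theta'-\Theta\|^2\le2\langle Z^1,\widehat\Theta-\Theta'\rangle\le2\Delta\big(\|\widehat\Theta-\Theta\|+\|\Theta'-\Theta\|\big).$$
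Factoring the left side proves the claim. ∎

**Lemma 3** (Schramm and Wein, 2022, Theorem 2.2). *Let $(x,U)$ be a bounded random scalar and vector, and let $y=U+Z$ with independent standard Gaussian noise. Let $\kappa_l$ be the tensor of joint cumulants of $x$ and $l$ coordinates of $U$. The projection $\widehat x$ of $x$ onto polynomials of degree at most $D$ in $y$ satisfies*
$$\operatorname{Var}\widehat x\le\sum_{l=1}^D\|\kappa_l\|^2/l!.$$

*Proof.* We include the short argument because $x$ need not be a function of $U$ here. For a polynomial $f$ of degree at most $D$, put $g(w)=\mathbb Ef(w+Z)$. The Hermite expansion and Jensen's inequality give
$$\mathbb Ef(y)^2\ge\sum_{l=0}^D\|\mathbb E\nabla^lg(U)\|^2/l!.$$
The moment–cumulant relation gives
$$\mathbb E[xf(y)]=\mathbb E[xg(U)]=\sum_{l=0}^D\langle\kappa_l,\mathbb E\nabla^lg(U)\rangle/l!.$$
By Cauchy–Schwarz, $\mathbb E\widehat x^2\le\sum_{l=0}^D\|\kappa_l\|^2/l!$. Subtract $\kappa_0^2=(\mathbb E\widehat x)^2$. ∎

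**Lemma 4.** *Fix a partition $V_0,\dots,V_u$ of $l\le\sqrt H$ legs. The number of labelings with properties 1–3 in the proof of Theorem 2 is at most $l^{l}\,2^{\nu l}\,|\Omega|^{l/2-u}$.*

*Proof.* Fix such a labeling. By property 2, the legs can be matched in pairs with opposite labels. A matching defines a multigraph whose vertices are the $u+1$ parts and whose $l/2$ edges are the pairs.

No edge of such a multigraph is a bridge. Otherwise one side of the bridge would not contain $V_0$. Sum property 1 over that side. All internal edges cancel, so the label of the bridge is within $l/2$ of zero. This contradicts the definition of $\Omega$.

Choose a matching with the fewest connected components, and suppose it has more than one. By property 3, two different components contain edges $\{e_1,e_2\}$ and $\{e_3,e_4\}$ with $k_{e_1}=k_{e_3}$. Replace them by $\{e_1,e_4\}$ and $\{e_3,e_2\}$. The labels in each pair are still opposite. Neither removed edge was a bridge, so the two components merge. This contradicts minimality.

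Every labeling therefore admits a connected matching. There are at most $l^l$ matchings. Fix a connected one and a spanning tree of it, which has $u$ edges. The other edges can be labeled in at most $|\Omega|^{l/2-u}$ ways. By property 1, the label sums at $V_1,\dots,V_u$ can be chosen in at most $\prod_i(|V_i|+1)^\nu\le2^{\nu l}$ ways. These data determine the labels on the tree, by removing leaves successively toward $V_0$. ∎
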